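# Unified Complexity of Variance Reduction for Affinely Closed Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduction is used with sampled gradients, compressed messages and partial derivatives. Its upper bounds have been unified, while lower bounds are still proved one oracle at a time. We give one formula for the cost of finding an ε-stationary point of a smooth nonconvex finite sum. It applies to every oracle that is closed under known affine changes of the data, including nonlinear and noisy ones. The oracle enters only through the cost of estimating the mean of n fixed vectors. A recursive gradient method gives the upper bound. The lower bound holds for all randomized methods once the dimension is at least polylogarithmic in the problem parameters and the budget. The two bounds agree up to a factor log²(LΔ/ε²) and a constant rescaling of the noise level. As an application, we determine the complexity, up to this factor and a start-up cost, when the components have arbitrary prices.

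## 1 Introduction

This paper studies the cost of finding a point with small gradient for the problem

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$

where $f$ is smooth and possibly nonconvex. What counts as cost depends on the application. It may be component gradients, transmitted bits or partial derivatives.

Shestakov, Parfenov and Beznosikov (2025) describe nine variance-reduced estimators from these three settings by one recursive inequality. They derive rates for constant and adaptive step sizes, and in each setting they call the rate optimal. That claim concerns the exponent of the number of iterations, which all nine estimators share. The estimators differ in the factor in front of it, such as $n^{2/3}$, $\sqrt n$ or $d$. The recursive inequality evaluates this factor for a given estimator, but does not say how small it can be.

We ask for the other half of a unified theory: *given a way of accessing the components, what is the best complexity that any method can reach?* For affinely closed oracles and all but very small dimensions, we reduce this question, up to logarithms, to a static estimation problem with no optimization in it.

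## 2 Related Work

### Recursive Gradient Estimators

SARAH (Nguyen et al., 2017), SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021) track the gradient through differences at nearby points. DASHA (Tyurin and Richtárik, 2023) does so under compression. Our upper bound combines known devices: the normalized steps of SPIDER, the nested reference points of Zhou et al. (2020), and a binary tree of such points as in Arora et al. (2023). Feldman et al. (2017) used mean estimation as a black box for convex optimization.

### Lower Bounds

Carmon et al. (2020) proved the $\varepsilon^{-2}$ bound for exact gradients. Arjevani et al. (2023) proved the $\varepsilon^{-3}$ and $\varepsilon^{-4}$ bounds for stochastic gradients. Both works use polynomial dimension. For exact gradients, fixed dimension is now known to suffice (arXiv:2612.39689; see also arXiv:2612.42959).

The closest work is Peng et al. (2026a), who prove the $\sqrt n\,\varepsilon^{-2}$ bound for individually smooth finite sums. They hide each link of a chain in the mean of a sign table, balance the number of links against the cost of one link, and count the links that are passed cheaply. We share this outline. Their information argument is specific to their tables and to reading whole gradients.

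Other oracles have separate analyses. See Huang et al. (2022) and Tyurin (2026) for restricted classes of compressed methods, and Xia and Yuan (2026) and Peng et al. (2026b) for function values. Kim (2026) derives bit lower bounds on quadratic instances from Gaussian mean estimation. We know of no earlier theorem that converts the hardness of mean estimation for a general oracle into a nearly matching nonconvex lower bound.

## 3 Our Contribution

- **Unified lower bound.** For every affinely closed oracle, in at least polylogarithmic dimension, we bound the cost of all randomized methods from below in terms of mean estimation. This is the main result.
- **Matching method.** One recursive scheme, given the problem parameters and a mean estimator, attains the bound up to a squared logarithm and a constant rescaling of the noise level.
- **Family of oracles.** Short static computations give the rates for gradients, bits and partial derivatives. With unequal prices, individual and mean-square smoothness can differ by a factor $\sqrt n$, up to logarithms. With equal prices they give the same gradient complexity (Peng et al., 2026a).

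## 4 Main Part

**Notation.** Norms are Euclidean for vectors and spectral for matrices. The letters $c,C$ denote positive absolute constants that may change between lines. In particular, they never depend on the oracle.

Fix $q\in[2,\infty]$. For a matrix $A$ with rows $a_1,\dots,a_n$, define its mean and its *spread* by

$$\bar a=\frac1n\sum_i a_i,\qquad \operatorname{sp}(A)=\Big(\frac1n\sum_i\|a_i-\bar a\|^q\Big)^{1/q},$$

with a maximum when $q=\infty$. The spread is a seminorm, and

$$\operatorname{sp}(AM)\le\|M\|\operatorname{sp}(A),\qquad \operatorname{sp}([A\ B])^2\le\operatorname{sp}(A)^2+\operatorname{sp}(B)^2.\tag{2}$$

Let $G(x)$ be the $n\times d$ matrix with rows $\nabla f_i(x)$.

**Definition 1.** A *probe* is a randomized map (a Markov kernel) from $\mathbb R^{n\times k}$, for some $k$, to a space of answers. It has a positive integer *price*. An *oracle* is a family of probes.

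**Definition 2.** An *estimator* applies probes adaptively to an unknown matrix. A *method* for (1) works in rounds. In each round it picks at most two new points and one probe. The probe is applied to the matrix whose $i$-th row lists $f_i(x)$ and $\nabla f_i(x)$ at all points picked so far. At the end the method may output any point.

Estimators and methods are measurable, may be randomized, and have unlimited computing power. They have *budget* $m$ if the total price never exceeds $m$, whatever the answers.

### Unified Assumption

**Assumption 1.** The components are differentiable, $f$ is $L$-smooth, $f(0)-\inf f\le\Delta$, and for all $x,y$,

$$\operatorname{sp}\big(G(x)-G(y)\big)\le\delta\|x-y\|,\qquad \operatorname{sp}\big(G(x)\big)\le\sigma.$$

Here $\delta,\sigma\in(0,\infty]$ are not both infinite.

Up to a factor 2 in $L$, the choice $\delta=L$, $\sigma=\infty$ is mean-square smoothness for $q=2$ and individual smoothness for $q=\infty$. The choice $\delta=\infty$, $q=2$ is bounded variance.

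**Assumption 2 (affine closure).** If the oracle contains a probe $P$, then it contains $Z\mapsto P(ZM+B)$ at the same price, for all matrices $M,B$ of compatible sizes.

In words, each component may form linear combinations of its own data and add a known vector before it is probed. Gradient differences and control variates are operations of this kind. We assume no unbiasedness, linearity or independence across components. Thus quantizers, noisy links, random client participation and noisy aggregation are all allowed. An oracle that is not closed inherits the lower bound of its closure.

### Convergence Guarantees

**Definition 3.** The *estimation profile* $h(r)$ is the least budget of an estimator $\hat u$ such that

$$\mathbb E\|\hat u-\bar a\|\le\tfrac1{20}\quad\text{for all }A\in\mathbb R^{n\times d}\text{ with }\|\bar a\|\le1,\ \operatorname{sp}(A)\le r.$$

The profile is nondecreasing, at least 1, and possibly infinite. Set

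$$\Lambda(r)=\sup_{0<\ell\le L}\ \ell\cdot h\big(\min\{\delta/\ell,\ r\}\big),\qquad \Phi(r)=h(r)+\Lambda(r)\frac{\Delta}{\varepsilon^2},\qquad K=\frac{L\Delta}{\varepsilon^2}.$$

Let $N$ be the least budget of a method whose output satisfies $\mathbb P(\|\nabla f(\hat x)\|\le\varepsilon)\ge2/3$ on every problem obeying Assumption 1.

**Theorem 1 (upper bound).** *Under Assumption 2, for $K\ge2$,*

$$N\le C\log^2K\cdot\Phi(24\sigma/\varepsilon).$$

**Theorem 2 (lower bound).** *Under Assumption 2, for $K\ge10^6$,*

$$N\ge\min\Big\{c\,\Phi(c\sigma/\varepsilon),\ \frac{e^{c\sqrt d}}{nK}\Big\}.$$

The second term in the minimum can be dropped when $d\ge C\log^2(nKN)$. Suppose this holds, and that either $\sigma=\infty$ or $h(2r)=O(h(r))$. Then the two theorems give

$$N=\tilde\Theta\Big(h(\sigma/\varepsilon)+\frac{\Delta}{\varepsilon^2}\sup_{0<\ell\le L}\ \ell\cdot h\big(\min\{\delta/\ell,\ \sigma/\varepsilon\}\big)\Big).$$

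The formula has a direct reading. An adversary picks a curvature $\ell\le L$ and lays out about $\ell\Delta/\varepsilon^2$ stages of length $\varepsilon/\ell$. Within one stage the component gradients drift apart by $\min\{\delta\varepsilon/\ell,\sigma\}$, while their mean has size $\varepsilon$. Each stage then costs one mean estimation.

Two obstacles arise for a general oracle. First, the hard function must leak nothing about a stage beyond probes of its data, until the mean of that stage has been located. We arrange this with a smooth binary counter. Second, a method can test guesses for the mean, so it yields only a *list* of candidates. We prove that, in dimension at least a squared logarithm, producing a list is as hard as producing one estimate.

The method of Theorem 1 uses no function values. It probes only a gradient or a difference of two gradients, whereas Theorem 2 allows probes of all past values and gradients.

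The method needs to know $L,\Delta,\delta,\sigma$. We do not know whether the factor $\log^2K$ is necessary.

## 5 Family of Oracles

In each example a probe touches one row $i$, chosen by the method, at price $c_i$. We order the prices as $c_1\ge\dots\ge c_n$. All three oracles satisfy Assumption 2.

### 5.1 Finite Sum Problem

The **gradient oracle** returns any affine image of row $i$. We set $D=1$. It is at least as strong as the usual incremental oracle. Each probe in our upper bounds takes at most two usual calls.

### 5.2 Distributed Optimization

The **bit oracle** returns one bit, which may be any randomized function of row $i$. We set $D=d$. This covers arbitrary compressors with memory. The server chooses the points, and its broadcasts are free. Steps taken privately by a worker are outside the model.

### 5.3 Coordinate Methods

The **scalar oracle** returns one real affine functional of row $i$. We set $D=d$. This covers partial derivatives, directional derivatives and exact function values. Our upper bounds use only partial derivatives, at most two per probe.

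### 5.4 Resulting Rates

**Lemma 1.** *Let all prices be 1 and $d\ge C\log(2n)$. For each of the three oracles,*

$$cD\min\{n,1+r^2\}\le h(r)\le CD(1+r^2).$$

*For the gradient and scalar oracles, also $h(r)\le Dn$.*

**Corollary 1.** *Let all prices be 1, $K\ge10^6$ and $d\ge C\log^2(nK)$. With $n_\sigma=\min\{n,1+\sigma^2/\varepsilon^2\}$,*

$$N\ge cD\Big[n_\sigma+\big(L+\min\{\delta\sqrt{n_\sigma},\ Ln_\sigma\}\big)\frac{\Delta}{\varepsilon^2}\Big].$$

*This is attained up to a factor $C\log^2K$ for the gradient and scalar oracles, and for the bit oracle when $\sigma\le\varepsilon\sqrt n$.*

For $D=1$ this recovers the known orders $\varepsilon^{-2}$, $\sqrt n\,\varepsilon^{-2}$, $\varepsilon^{-3}$ and $\varepsilon^{-4}$, in polylogarithmic dimension. For $D=d$, each order is multiplied by $d$. In particular, under the conditions of the corollary, two of the constant-step guarantees in Shestakov et al. (2025) cannot be improved: $\sqrt nK$ gradients for ZeroSARAH and $dK$ partial derivatives for JAGUAR.

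For unequal prices, define

$$\kappa=\frac Dn\max_j j^{3/2}c_j\quad(q=\infty,\text{ all three oracles}),\qquad \kappa=\frac1{\sqrt n}\sum_jc_j\quad(q=2,\text{ gradient oracle}).$$

**Lemma 2.** *Let $d\ge C\log(2n)$. In both cases, $h(r)\le C\kappa r$ for all $r\ge1$, and $h(r)\ge c\kappa r$ for some $r\in[1,2n]$.*

**Corollary 2.** *Let $\delta=L$, $\sigma\ge Cn\varepsilon$, $K\ge10^6$ and $d\ge C\log^2(nKc_1)$. In both cases,*

$$c\,\kappa K\le N\le C\log^2K\cdot\big(h(24\sigma/\varepsilon)+\kappa K\big).$$

*The start-up term $h(24\sigma/\varepsilon)$ is at most $D\sum_jc_j$ for the gradient and scalar oracles, and at most $Cd\log(2+\sigma/\varepsilon)\sum_jc_j$ for the bit oracle.*

For example, take the gradient oracle with $c_1\ge n^{3/2}$ and all other prices equal to 1. Then $\kappa$ has order $c_1/n$ under individual smoothness and $c_1/\sqrt n$ under mean-square smoothness.

## Appendix A. Convergence Guarantees

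When the target mean lies in the unit ball, we project estimates onto that ball. This never increases the error.

We also use the *median trick* (Nemirovski and Yudin, 1983). Take $m$ independent estimates, each within $e$ of the target with probability at least $2/3$. Choose one that is within $2e$ of a majority of them, or any one if none qualifies. By Hoeffding's inequality, it is within $3e$ of the target except with probability $\exp(-m/18)$.

### A.1 Upper bound

**Lemma 3.** *Let $\rho\ge\eta>0$ and $I=\lceil\log_2(2\rho/\eta)\rceil$. There is an estimator $\operatorname{Est}(A;\rho,s,\eta)$ with budget $C\sum_{j=1}^I j\,h(2^{1-j}s/\eta)$ whose expected error is at most $\eta$ whenever $\|\bar a\|\le\rho$ and $\operatorname{sp}(A)\le s$.*

*Proof.* Put $\rho_j=2^{j-1}\eta$ and $v_I=0$. For $j=I,\dots,1$, apply the estimator that defines $h(s/\rho_j)$ to $(A-\mathbf 1v_j^\top)/\rho_j$. Assumption 2 permits this. Repeat it $O(j)$ times, let $e_j$ be the result of the median trick, and set $v_{j-1}=v_j+\rho_je_j$. We always have $\|e_j\|\le1$.

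Suppose $\|v_j-\bar a\|\le\rho_j$, which is true for $j=I$. By Markov's inequality each repetition has error at most $1/6$ with probability at least $0.7$. Hence $\|v_{j-1}-\bar a\|\le\rho_{j-1}$ except with probability $4^{-j-1}$. If the first failure occurs in round $j$, the final error is at most $\rho_j+\sum_{l\le j}\rho_l\le3\rho_j$. Therefore

$$\mathbb E\|v_0-\bar a\|\le\frac\eta2+\sum_{j\ge1}3\cdot2^{j-1}\eta\cdot4^{-j-1}\le\eta.\qquad\square$$

**Algorithm 1.** Set $\eta=\varepsilon/24$, $\tau=\eta/L$, $H=\lceil\log_2(200K)\rceil$, $T=2^H$ and $x^0=0$. Let $J$ be the largest integer in $[0,H]$ with $2^J\delta\tau H\le\sigma$, or $J=0$ if there is none. For $t=0,\dots,T-1$:

1. If $2^J$ divides $t$, set $g^t=\operatorname{Est}(G(x^t);\,2T\eta,\,\sigma,\,\eta)$.
2. Otherwise let $2^j$ be the largest power of two dividing $t$, and set
$$g^t=g^{t-2^j}+\operatorname{Est}\big(G(x^t)-G(x^{t-2^j});\ 2^j\eta,\ 2^j\delta\tau,\ \eta/H\big).$$
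3. Set $x^{t+1}=x^t-\tau g^t/\|g^t\|$, with no move if $g^t=0$.

Output a uniformly random point among $x^0,\dots,x^{T-1}$.

**Proof of Theorem 1.** Steps have length at most $\tau$, so $\|\nabla f(x^t)\|\le\sqrt{2L\Delta}+T\eta\le2T\eta$. With Assumption 1, this shows that every call satisfies the conditions of Lemma 3.

Each $g^t$ is a sum of one direct estimate and at most $H$ increments. Thus $\mathbb E\|g^t-\nabla f(x^t)\|\le2\eta$. Smoothness gives

$$f(x^{t+1})\le f(x^t)-\tau\|\nabla f(x^t)\|+2\tau\|g^t-\nabla f(x^t)\|+L\tau^2/2.$$

Summing over $t$, we obtain $\mathbb E\|\nabla f(\hat x)\|\le\Delta/(\tau T)+4\eta+\eta/2\le\varepsilon/3$. Markov's inequality gives success probability at least $2/3$.

For the cost, put $\bar r=\sigma/\eta$ and $\Lambda=\Lambda(\bar r)$. Taking $\ell=\min\{L,\delta/r\}$ in the definition of $\Lambda$ shows that

$$h(r)\le\Lambda\,(1/L+r/\delta)\qquad\text{for finite }r\le\bar r.\tag{3}$$

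In every call, $I=O(H)$ and the ratio of spread to accuracy is at most $\bar r$. By Lemma 3 and (3), an increment of level $j$ costs at most $C\Lambda(H^2+2^jH)/L$. There are at most $T/2^j$ of them, so all increments together cost at most $CH^2\Lambda T/L$.

If $J=H$, there is one direct estimate, and it costs at most $CH^2h(\bar r)$. If $J<H$, then $\sigma<2^{J+1}\delta\tau H$. By (3), each of the $T/2^J$ direct estimates then costs at most $C\Lambda(H^2+2^JH)/L$.

The total is at most $CH^2\big(h(\bar r)+\Lambda T/L\big)$, and $T/L\le400\Delta/\varepsilon^2$. $\square$

### A.2 The hard functions

Fix $\beta=1/2000$. Let $\theta$ be smooth and nonincreasing, with $\theta=1$ on $(-\infty,1]$, $\theta=0$ on $[2,\infty)$ and $|\theta'|\le2$. Put

$$\varphi(\zeta)=\sqrt{1+\|\zeta\|^2},\qquad \pi(w)=\theta(\|w\|/6)\,w.$$

Then $\|\nabla\varphi\|\le1$ and $\|\nabla^2\varphi\|\le1$. The map $\pi$ is the identity on the ball of radius 6 and satisfies $\|\pi\|\le12$. Its Jacobian has norm at most 5, and its second derivative is bounded by an absolute constant.

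The variables are $w\in\mathbb R^p$ and $z_1,z_2,\dots\in\mathbb R^k$. Define

$$R_j=2^{j/3},\qquad \Gamma_j=\tfrac12\|w\|^2+\sum_{l=1}^jR_l\,\varphi(z_l/R_l),$$

$$V_0=24,\qquad V_j=\begin{cases}2V_{j-1}+2R_j,&j\text{ odd},\\ V_{j-1}+2R_j,&j\text{ even}.\end{cases}$$

Dividing the recursion by $2^{\lceil j/2\rceil}$ and summing shows that $V_j\le C2^{j/2}$.

A *block* of level $j$ is a pair $(F,\psi)$ of functions of $(w,z_1,\dots,z_j)$. The gate $\psi\in[0,1]$ signals that the block is solved.

**Level 0.** A *leaf* is given by a matrix $A\in\mathbb R^{n\times p}$ with $\|\bar a\|\le1$:

$$F(w)=\tfrac12\|w\|^2-\langle\bar a,\pi(w)\rangle-12,\qquad \psi(w)=\theta(2\|w-\bar a\|/\beta).\tag{4}$$

**Level $j\ge1$.** Write $y=(w,z_1,\dots,z_{j-1})$, $z=z_j$, $R=R_j$ and $\zeta=z/R$. The block has a *key* $v\in\{\pm k^{-1/2}\}^k$ and two children. The first child $(F',\psi')$ is a block of level $j-1$. For odd $j$, the second child $(F'',\psi'')$ is another such block, with its own leaves and keys. For even $j$, it is the pair $(\Gamma_{j-1},1)$. Set

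$$s=\|\zeta-v\|,\qquad\chi=\theta(8s),\qquad\tilde\chi=\theta(4s),\qquad\alpha=1-(1-\psi'(y))(1-\tilde\chi),$$

$$F=(1-\chi)F'(y)+\chi\big(F''(y)-V_{j-1}\big)+R\big[\varphi(\zeta-\alpha v)-\alpha\big],\qquad\psi=\chi\,\psi''(y).\tag{5}$$

Solving the first child pulls $z$ toward the hidden point $Rv$, where the second child takes over. The even levels keep the gates wide.

The components $F_i$ follow the same recursion, with $\langle a_i,\pi(w)\rangle$ in place of $\langle\bar a,\pi(w)\rangle$ in (4). The gates are unchanged. Since (5) is affine in $F'$ and $F''$, the average of the $F_i$ is $F$.

**Lemma 4.** *Consider a block of level $2b$ whose $T=2^b$ leaves $A^1,\dots,A^T$ have spread at most $r$. There is an absolute constant $C_1\ge1$ such that:*

*(a) $F$ is $C_1$-smooth and $F(0)-\inf F\le C_1T$.*

*(b) The gradient matrix of the $F_i$ satisfies $\operatorname{sp}(G(x))\le C_1r$ and $\operatorname{sp}(G(x)-G(x'))\le C_1r\|x-x'\|$.*

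*(c) $\|\nabla F(x)\|\ge\beta/2$ whenever $\psi(x)<1$.*

*Proof.* (a) At level $j$, put $W=F-\Gamma_j$. Then

$$W=(1-\chi)W'+\chi(W''-V_{j-1})+E,\qquad E=R\big[\varphi(\zeta-\alpha v)-\varphi(\zeta)-\alpha\big]\in[-2R,0],$$

where $W''=0$ for even $j$. By induction,

$$-V_j\le W\le0.\tag{6}$$

Since $\Gamma_j$ is minimized at 0, the gap is at most $V_{2b}\le CT$.

At an even level the gate equals $\chi$. At an odd level it is $\chi$ times a gate of the preceding even level or of a leaf. Hence at level $j$ the functions $\psi',\chi,\tilde\chi,\alpha$ have gradients $O(1/R_j)$ and Hessians $O(1/R_j^2)$. It follows that $\|\nabla E\|\le C$ and $\|\nabla^2E\|\le C/R_j$.

Let $S_j$ and $S_j'$ be the suprema of $\|\nabla W\|$ and $\|\nabla^2W\|$ over blocks of level $j$. Both are $O(1)$ for $j=0$. The children enter as a convex combination, so

$$S_j\le S_{j-1}+C\Big(\frac{V_{j-1}}{R_j}+1\Big),\qquad S_j'\le S_{j-1}'+C\Big(\frac{S_{j-1}}{R_j}+\frac{V_{j-1}}{R_j^2}+\frac1{R_j}\Big).$$

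The first recursion gives $S_j=O(2^{j/6})$. The increments in the second are then $O(2^{-j/6})$, so $S_j'=O(1)$. Finally, $\|\nabla^2\Gamma_j\|\le1$.

(b) Unrolling (5) gives

$$F_i=F-\sum_t\omega_t\,\langle a_i^t-\bar a^t,\pi(w)\rangle,$$

where $\omega_t\ge0$ is the product of the factors $\chi$ or $1-\chi$ on the path to leaf $t$. We have $\sum_t\omega_t\le1$. Level $j$ increases the supremum of $\sum_t\|\nabla\omega_t\|$ by at most $C/R_j$, so this sum is $O(1)$. Given that, the same holds for $\sum_t\|\nabla^2\omega_t\|$.

Let $M_t(x)$ be the Jacobian of $x\mapsto\omega_t\pi(w)$. The product rule and integration along segments give

$$\sum_t\|M_t(x)\|\le C,\qquad\sum_t\|M_t(x)-M_t(x')\|\le C\|x-x'\|.$$

Up to a matrix with identical rows, $G(x)=-\sum_tA^tM_t(x)$. Now apply (2).

(c) We prove by induction the stronger claim

$$\psi(x)<1\ \Longrightarrow\ \|\nabla(F-\lambda\psi)(x)\|\ge\beta/2\quad\text{for all }\lambda\ge0.$$

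Consider a leaf. If $\|w\|\le6$, then $\nabla F=w-\bar a$ has norm above $\beta/2$, and $-\nabla\psi$ is a nonnegative multiple of it. If $\|w\|>6$, then $\nabla\psi=0$ and $\|\nabla F\|\ge6-5=1$.

At level $j\ge1$ there are three cases.

*Case $s\ge1/4$.* Here $\chi$, $\nabla\chi$ and $\nabla\psi$ vanish. The $y$-gradient is $\nabla F'-\lambda'\nabla\psi'$, where

$$\lambda'=R\,\big(1+\langle\nabla\varphi(\zeta-\alpha v),v\rangle\big)(1-\tilde\chi)\ge0.$$

If $\psi'(y)<1$, the induction hypothesis applies. If $\psi'(y)=1$, then $\alpha(y,\cdot)\equiv1$. The $z$-gradient is then $\nabla\varphi(\zeta-v)$, of norm $s/\sqrt{1+s^2}\ge1/5$.

*Case $1/8\le s<1/4$.* Locally $\alpha\equiv1$, so $F-\lambda\psi$ depends on $z$ only through $s$. Its derivative in $s$ is

$$8\theta'(8s)\big(W''-V_{j-1}-W'-\lambda\psi''\big)+\frac{Rs}{\sqrt{1+s^2}}.$$

The first term is nonnegative, by (6) and $\theta'\le0$. So the $z$-gradient has norm at least $1/9$.

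*Case $s<1/8$.* Locally $\chi\equiv\alpha\equiv1$. Then $\psi''=\psi<1$, so $j$ is odd. The $y$-gradient is $\nabla(F''-\lambda\psi'')$, and the induction hypothesis applies. $\square$

Order the data of a block recursively: the data of the first child, then the key, then the data of the second child. Number the leaves in this order. A point *hits* leaf $t$ if $\|w-\bar a^t\|\le\beta$. It *hits* a key $v$ of level $j$ if $\|z_j/R_j-v\|\le1/2$.

**Lemma 5.** *For each $t$ there are smooth functions $Y_{t,i}$ and $\tilde\omega_t$, determined by the data preceding leaf $t$, with the following property. On the open set of points that hit neither leaf $t$ nor any later key,*

$$\psi(x)=0,\qquad F_i(x)=Y_{t,i}(x)-\tilde\omega_t(x)\,\langle a_i^t,\pi(w)\rangle.\tag{7}$$

*Proof.* For a leaf this is (4). We proceed by induction on the level.

Suppose leaf $t$ lies in the first child. Then $\psi'=0$. The key comes later and is not hit, so $\chi=\tilde\chi=\alpha=0$. Hence $F_i=F_i'+R\varphi(\zeta)$ and $\psi=0$.

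Suppose it lies in the second child. Then $\psi''=0$, so $\psi=0$. Everything in (5) other than $F_i''$ is determined by the first child and the key, and both precede leaf $t$. $\square$

The values and gradients of the right side of (7), at any finite set of points, form a matrix $A^tM+B$. Here $M$ and $B$ depend only on the points and the earlier data. By Assumption 2, a probe of this matrix is a probe of $A^t$ at the same price.

### A.3 From a list to one estimate

A *$(p,r,P)$-list estimator* outputs at most $P$ points of $\mathbb R^p$. For every $A\in\mathbb R^{n\times p}$ with $\|\bar a\|\le1$ and $\operatorname{sp}(A)\le r$, one of them must lie within $\beta$ of $\bar a$ with probability at least $1/4$.

**Lemma 6.** *Let $0<r<\infty$, $P\ge2$, $d/2\le p\le d$ and $d\ge C\log^2(nP)$. If a $(p,r,P)$-list estimator with budget $m$ exists, then $h(r)\le Cm$.*

*Proof.* Split the $d$ columns into two groups of at most $p$, and pad with zeros. Run the list estimator $O(1)$ times on each group and form all pairs of candidates. This gives a procedure $\mathcal L$ for $n\times d$ matrices with budget $Cm$ and list size $P'\le CP^2$. With probability at least $1-\beta$, its list contains a point within $2\beta$ of the mean.

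Let $k=\lceil C_2\log(nP')\rceil$ with $C_2$ a large absolute constant. By hypothesis we may assume $k^2\le d$. Put

$$\mathcal K=\{A\in\mathbb R^{n\times k}:\ \|\bar a\|\le1,\ \operatorname{sp}(A)\le r\}.$$

*Step 1: for every prior $\mu$ on $\mathcal K$, some estimator with budget $Cm$ has average error at most $5\beta$.*

We place the input among simulated copies, as in direct-sum arguments (Bar-Yossef et al., 2004). Draw $j$ uniformly from $\{1,\dots,k\}$. Let $A^j$ be the input, and draw the other $A^l$ independently from $\mu$. Run $\mathcal L$ on

$$k^{-1/2}[A^1\ \cdots\ A^k\ 0].$$

By (2), this matrix has mean of norm at most 1 and spread at most $r$. Multiply each candidate by $\sqrt k$, cut it into blocks $y^1,\dots,y^k\in\mathbb R^k$, and project each block onto the unit ball. With probability at least $1-\beta$, some candidate satisfies $k^{-1}\sum_l\|y^l-\bar a^l\|\le2\beta$, by Cauchy–Schwarz.

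Treat the candidates as experts, with loss $\|y^l-\bar a^l\|\in[0,2]$ at time $l$. For any loss sequence, the average expected loss of exponential weights exceeds that of the best expert by at most $\sqrt{2\ln P'/k}\le\beta$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

The weights at time $j$ depend only on the list and on $\bar a^1,\dots,\bar a^{j-1}$, which we know. Draw a candidate from these weights and output its block $y^j$. The index $j$ is independent of $(A^1,\dots,A^k)$ and the list. So the expected error is at most $2\beta+2\beta+\beta=5\beta$.

*Step 2: one estimator with budget $Cm$ has expected error at most $9\beta$ on all of $\frac12\mathcal K$.*

Let $U$ be uniform on a ball about 0 in $\mathbb R^{n\times k}$. Take the ball so small that the row mean of $U$ has norm at most $\beta$ and $\operatorname{sp}(U)\le r/2$. The set $\frac12\mathcal K$ is compact. It therefore has a finite subset $\mathcal N$ such that, for each $A\in\frac12\mathcal K$, the law of $A+U$ is within total variation $\beta$ of the law of $A'+U$ for some $A'\in\mathcal N$.

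For each estimator with the budget of Step 1 and outputs in the unit ball, form the vector of its expected errors on the inputs $A'+U$, $A'\in\mathcal N$. These vectors form a convex set, because estimators can be mixed. By Step 1, each probability weighting of $\mathcal N$ gives some such vector an average of at most $5\beta$. By the separating hyperplane theorem, some vector has all entries below $6\beta$.

Apply the corresponding estimator to $A+U$. Its expected distance from $\bar a$ is at most $6\beta+2\beta+\beta=9\beta$.

*Step 3: selection.*

Let $A\in\mathbb R^{n\times d}$ have $\|\bar a\|\le1$ and spread at most $r$. Run $\mathcal L$, and project its candidates onto the unit ball. Draw an independent, suitably scaled Gaussian matrix $\Pi\in\mathbb R^{d\times k}$. By the Johnson–Lindenstrauss lemma, with probability at least $1-\beta$,

$$\|u\|/4\le\|\Pi^\top u\|\le\|u\|/2$$

holds for $u=\bar a$, for all $u=a_i-\bar a$, and for all $u=y-\bar a$ with $y$ in the list. In that case $A\Pi\in\frac12\mathcal K$.

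Apply Step 2 to $A\Pi$ to get $\hat w$, and output the candidate $y$ minimizing $\|\Pi^\top y-\hat w\|$. If both the list and $\Pi$ are good, the triangle inequality gives

$$\|y-\bar a\|\le4\big(\beta+2\|\hat w-\Pi^\top\bar a\|\big).$$

Otherwise the error is at most 2. The expected error is thus at most $4\beta+72\beta+4\beta<1/20$. $\square$

### A.4 Lower bound

**Proof of Theorem 2.** We may assume $N<e^{c\sqrt d}/(nK)$. Fix a successful method with budget $N$.

*The start-up term.* Let $\|\bar a\|\le1$ and $\operatorname{sp}(A)\le\sigma/(1000\varepsilon)$. Since $K\ge10^6$, the components

$$f_i(x)=\tfrac L2\|x\|^2-1000\varepsilon\langle a_i,x\rangle$$

satisfy Assumption 1. Their values and gradients have the form $AM+B$, so the method can be run with probes of $A$. With probability at least $2/3$, the point $L\hat x/(1000\varepsilon)$ is within $10^{-3}$ of $\bar a$. The median trick with $O(1)$ repetitions gives

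$$h\big(\sigma/(1000\varepsilon)\big)\le CN.\tag{8}$$

In particular $N\ge1$, and our assumption on $N$ gives $d\ge c^{-2}\log^2(nKN)$.

*Scaling.* Fix $\ell\in(0,L]$, and put

$$\gamma=\frac{4\varepsilon}\beta,\qquad r=\min\Big\{\frac\delta\ell,\ \frac{\sigma}{C_1\gamma}\Big\},\qquad T_0=\frac{\ell\Delta}{(C_1\gamma)^2}.$$

It suffices to show $T_0\,h(r)\le CN$. Taking the supremum over $\ell$ and adding (8) then proves the theorem.

If $T_0<1$, this follows from (8). Otherwise let $T=2^b\in(T_0/2,T_0]$, so that $T\le K$. Choose the key dimension $k=O(\log(KN))$ such that

$$2T(2N+1)\,e^{-3k/8}\le1/12.$$

Then $p=d-2bk\ge d/2$. Take a block of level $2b$ whose leaves have spread at most $r$. By Lemma 4, the functions

$$f_i(x)=\frac{C_1\gamma^2}{\ell}\,F_i\Big(\frac{\ell x}{C_1\gamma}\Big)$$

satisfy Assumption 1, and $\|\nabla f\|\ge2\varepsilon$ wherever $\psi<1$. From now on we work in the coordinates of $F$. There are at most $2T$ keys. Draw them independently and uniformly.

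*An ideal run.* For fixed leaves, run the method with a stage counter $t$ that starts at 1. Treat the output as a last round with one point and no probe. In each round, after the new points are picked:

1. While $t\le T$ and some point picked so far hits leaf $t$, increase $t$ by 1.
2. If $t=T+1$, stop and call the run *complete*.
3. Otherwise answer the probe using the right side of (7) at all points, and charge its price to stage $t$.

The run does not depend on a key $v$ as long as the current leaf precedes $v$. A fixed $\zeta$ with $\|\zeta-v\|\le1/2$ satisfies $\langle\zeta/\|\zeta\|,v\rangle\ge\sqrt3/2$. By Hoeffding's inequality this has probability at most $e^{-3k/8}$. The run has at most $2N+1$ points. So, except with probability $1/12$, no point hits a key that follows the leaf that was current when the point was picked.

Outside this exceptional event, Lemma 5 shows that the ideal answers are the true ones. The ideal and true runs can therefore be coupled to agree until completion. If the run ends without completing, Lemma 5 also gives $\psi(\hat x)=0$, so the method fails. Hence, for every choice of leaves,

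$$\mathbb P(\text{complete})\ge\tfrac23-\tfrac1{12}>\tfrac12.$$

Put $m=\lfloor2N/T\rfloor$. Call a stage *cheap* if the counter passes it with a charge of at most $m$. A complete run has at least $T/2$ cheap stages. Thus, for every choice of leaves,

$$\sum_{t=1}^T\mathbb P(\text{stage }t\text{ is cheap})>T/4.\tag{9}$$

*Extracting a list estimator.* The $t$-th term of (9) depends only on $A^1,\dots,A^t$. Given $A^1,\dots,A^{t-1}$, define an estimator for an unknown matrix $A$ as follows.

Draw the keys and simulate the first $t-1$ stages. This needs no probes of $A$. If stage $t$ is reached, keep the counter at $t$ and answer by (7) with $A^t=A$. Each answer is one probe of $A$. Stop when the method ends, or when the next probe would raise the charge above $m$. Output the $w$-coordinates of all points picked so far.

This estimator has budget $m$. It agrees with the ideal run until the counter passes stage $t$. So its list contains a point within $\beta$ of $\bar a$ with probability at least $\mathbb P(\text{stage }t\text{ is cheap})$.

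Suppose no $(p,r,2N+1)$-list estimator with budget $m$ exists. Then we can choose $A^1,A^2,\dots$ in turn so that every term of (9) is below $1/4$. This is a contradiction. Such a list estimator therefore exists, and Lemma 6 gives

$$h(r)\le Cm\le 4CN/T_0.\qquad\square$$

## Appendix B. Family of Oracles

### B.1 Two tools

**Reading a row.** The gradient and scalar oracles read a row exactly with $D$ probes. For the bit oracle, round each coordinate at random to a grid of step $\xi/\sqrt d$, with randomness supplied by the estimator. Send the resulting integers in Elias code. The estimate is unbiased and has variance at most $\xi^2$. By concavity of the logarithm, it takes at most $Cd\log(2+\|a_i\|/\xi)$ bits. We call this *reading at precision $\xi$*.

Suppose an estimator has expected error at most $1/40$ and expected price at most $m$. Stop it and output 0 before its price exceeds $100m$. This adds at most $1/100$ to the error. Bounds on the expected price therefore suffice below.

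**Lemma 7.** *Let $d\ge C\log(2n)$. Take $\nu$ disjoint groups of $e$ rows each, all with price at least $c_*$. For each of the three oracles,*

$$h\big(2n/(e\sqrt\nu)\big)\ge D\nu c_*/100.$$

*If $\nu=1$ and $e=n$, the same bound holds for $h(r)$ at every $r>0$.*

*Proof.* Let $g_1,\dots,g_\nu$ be independent standard Gaussian vectors in $\mathbb R^d$, and put $S=\nu^{-1/2}\sum_lg_l$. Set the rows of group $l$ to $ng_l/(e\sqrt{2\nu d})$, and all other rows to 0. Then $\bar a=S/\sqrt{2d}$.

With probability at least $0.99$, we have $1/2\le\|\bar a\|\le1$ and $\|g_l\|^2\le2d$ for all $l$. The spread is then at most $2n/(e\sqrt\nu)$. It is zero if $\nu=1$ and $e=n$.

On these inputs a valid estimator satisfies $\mathbb E\langle\hat u,\bar a\rangle\ge1/4-1/20$. The remaining inputs contribute at least $-\sqrt{0.005}$, by Cauchy–Schwarz. So overall $\mathbb E\langle\hat u,\bar a\rangle\ge1/10$.

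Let $\mathcal T$ be the transcript, including the estimator's randomness. Suppose at most $m$ probes touch the groups. Each probe involves at most one $g_l$, so the $g_l$ remain independent given $\mathcal T$. Comparing conditional variances gives

$$\mathbb E\big\|\mathbb E[S\mid\mathcal T]\big\|^2=\frac1\nu\sum_l\mathbb E\big\|\mathbb E[g_l\mid\mathcal T]\big\|^2.$$

The sum on the right is at most $2md/D$, for the following reasons.

- For the gradient and scalar oracles, the transcript consists of linear measurements of total rank at most $md/D$. Each unit of rank removes one unit of posterior variance.
- For bits, any law with mean $u$ has divergence at least $\|u\|^2/2$ from the standard Gaussian. So the sum is at most twice the mutual information, which is at most $2m\ln2$.

Therefore

$$\tfrac1{10}\le\mathbb E\big\langle\hat u,\mathbb E[\bar a\mid\mathcal T]\big\rangle\le\sqrt{m/(D\nu)}.$$

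We may take $m$ to be the budget divided by $c_*$, which proves the lemma. $\square$

### B.2 Equal prices

**Proof of Lemma 1.** Lemma 7 with $e=\lfloor n/\nu\rfloor\ge n/(2\nu)$ gives $h(4\sqrt\nu)\ge D\nu/100$ for $1\le\nu\le n$. It also gives $h(r)\ge D/100$ for all $r$. Together these prove the lower bound.

The rows have mean squared norm at most $1+r^2$. Average $C(1+r^2)$ uniformly sampled rows, read at precision $\sqrt{1+r^2}$. By Jensen's inequality each takes $O(D)$ probes in expectation. For the gradient and scalar oracles, reading all rows costs $Dn$. $\square$

**Proof of Corollary 1.** We have

$$\sup_{0<\ell\le L}\ \ell\min\{n_\sigma,\ 1+\delta^2/\ell^2\}\ \asymp\ L+\min\{\delta\sqrt{n_\sigma},\ Ln_\sigma\}.$$

For the lower estimate, take $\ell=L$ and $\ell=\min\{L,\delta/\sqrt{n_\sigma}\}$. For the upper estimate, use $\min\{\ell n_\sigma,\delta^2/\ell\}\le\delta\sqrt{n_\sigma}$.

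Now apply Lemma 1 and Theorems 1 and 2. The claimed lower bound is $O(dnK)$, which is below $e^{c\sqrt d}/(nK)$ under the dimension condition. $\square$

### B.3 Unequal prices

**Proof of Lemma 2 for $q=\infty$.** Apply Lemma 7 to the $j$ most expensive rows, with $e=1$. This gives $h(2n/\sqrt j)\ge Djc_j/100$. The index $j$ that attains $\kappa$ proves the lower bound.

For the upper bound, note that $\|a_j\|\le2r$ and $Dc_j\le\kappa nj^{-3/2}$. Put $u=(n/(200r))^2$. Read row $j$ independently with probability $p_j=\min\{1,(j/u)^{3/4}\}$, at precision $r\min\{1,u/j\}$, and give it weight $1/(np_j)$. The estimate is unbiased, and its variance is at most

$$\frac{r^2}{n^2}\Big[\sum_{j<u}5(u/j)^{3/4}+\sum_{j\ge u}(u/j)^2\Big]\le\frac{22r^2u}{n^2}\le\frac1{1600}.$$

Its expected price is at most

$$C\kappa n\Big[\sum_{j<u}j^{-3/2}(j/u)^{3/4}+\sum_{j\ge u}j^{-3/2}\log(2+2j/u)\Big]\le\frac{C\kappa n}{\sqrt u}\le C\kappa r.$$

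Here we used $\log(2+2j/u)\le C(j/u)^{1/4}$ for $j\ge u$. $\square$

**Proof of Lemma 2 for $q=2$.** Sampling $Cr^2$ uniform rows, or reading all rows, gives

$$h(r)\le C\min\{1,r^2/n\}\sum_jc_j\le C\kappa r.$$

Suppose the budget is below $\frac12\sum_jc_j$. Then on the zero matrix some row $j$ is probed with probability less than $1/2$. Set that row to $\pm nv$, for a unit vector $v$. The two resulting matrices have means $\pm v$ and spread at most $\sqrt n$.

With probability above $1/2$, the two runs never probe row $j$ and give the same output. Their expected errors therefore sum to at least 1. Hence $h(\sqrt n)\ge\kappa\sqrt n/2$. $\square$

**Proof of Corollary 2.** For $\delta=L$ we have $\Lambda(\bar r)=L\sup_{r\ge1}h(\min\{r,\bar r\})/r$. By Lemma 2, this has order $\kappa L$ whenever $\bar r\ge2n$. Apply Theorems 1 and 2. Since $\kappa\le d\sqrt n\,c_1$, the dimension condition removes the second term in Theorem 2. The bounds on the start-up term follow by reading every row once, at precision $1/40$ for the bit oracle. $\square$
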